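\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{fullpage}
\usepackage{enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}

\title{A Necessary and Sufficient Condition for Rapid Mixing\\
on Solutions to Wide Integer Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Two solutions in $\{0,1,\dots,d\}^n$ to a system $Ax \ge b$ are adjacent in its solution graph when they differ in a single variable.
Shigenobu and Kamiyama found a sign pattern, called a forbidden pattern, whose presence in $A$ disconnects this graph for some $b$.
We show that the same pattern decides whether the heat-bath random walk mixes rapidly on all wide systems.
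Here a system is wide if the reciprocals of the ranges of its non-constant variables add up to at most $1/(4n)$.
First, we prove that every wide system without a forbidden pattern has conductance $\Omega(n^{-3/2})$, and that the lazy walk on it mixes in $O(n^3 \log d)$ steps.
The number of rows and the coefficients are arbitrary.
The exponent $3/2$ is optimal, and polynomial bounds are lost if the threshold $1/(4n)$ is raised by more than a logarithmic factor.
Next, we prove that every matrix with a forbidden pattern has a wide system whose solution graph is disconnected.
Finally, we treat real variables, for which wideness is not needed.
On a full-dimensional polytope without a forbidden pattern, coordinate hit-and-run has spectral gap $\Omega(n^{-3})$, which is optimal, and it mixes in $O(n^6)$ steps from every point.
With a forbidden pattern, its mixing time is unbounded as $b$ varies.
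\end{abstract}

\section{Introduction}

An integer linear system is specified by a real $m \times n$ matrix $A$, a real vector $b$, and a positive integer $d$.
Its solutions are the vectors $x \in \{0,1,\dots,d\}^n$ with $Ax \ge b$.
Joining two solutions whenever they differ in one variable gives the solution graph.
This graph carries a natural random walk: pick a variable at random, and give it a uniformly random value among those that keep the vector feasible.
We call it the heat-bath walk.
It is also known as the Glauber dynamics or the Gibbs sampler, and, when the variables are real, as coordinate hit-and-run.

Earlier work asks for which matrices the solution graph is connected for every $b$.
Kimura and Suzuki~\cite{KS21} showed that an elimination ordering of the columns suffices, and Shigenobu and Kamiyama~\cite{SK23} showed that it is not necessary.
In \cite{SK25}, Shigenobu and Kamiyama introduced forbidden patterns and proved that their absence is necessary.
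They proved that it is sufficient when $m \le 3$, $n \le 2$, or $(m,n) = (4,3)$, and they asked about the general case.

Connectedness says that the heat-bath walk converges to the uniform distribution, but it says nothing about the speed.
Our aim is to determine the speed.
We call a system wide if the reciprocals of the ranges of its non-constant variables add up to at most $1/(4n)$.
For instance, this holds if all these ranges are at least $4n^2$.
First, we prove an isoperimetric inequality for systems without a forbidden pattern (Theorem~\ref{theorem:iso}).
Next, we derive a dichotomy (Theorem~\ref{theorem:integer}).
If $A$ has a forbidden pattern, then some wide system with the matrix $A$ is disconnected.
Otherwise, every wide system with the matrix $A$ has conductance $\Omega(n^{-3/2})$, and the lazy walk mixes in $O(n^3 \log d)$ steps.
The constants are absolute, and the conductance bound is attained, up to a constant, by $x_1 \le x_2 \le \dots \le x_n$.
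An assumption like wideness cannot be avoided (Example~\ref{example:narrow}).
Finally, we prove a corresponding dichotomy for real variables, where we only assume that the polytope is full-dimensional (Theorem~\ref{theorem:real}).
It gives coordinate hit-and-run the spectral gap $\Omega(n^{-3})$ on, for example, all full-dimensional packing polytopes and all order polytopes, with no preprocessing.

The proof begins by joining any two solutions by a path that changes each variable at most once.
This already answers the question of \cite{SK25}.
However, this step is a short consequence of a theorem of Kotzig~\cite{K59}, and it is close to known facts.
The transposes of the matrices without a forbidden pattern are the dominating matrices of Fischer and Shapiro~\cite{FS96}, and a similar decomposition appears in \cite{FMS97}.
The main point is a further property of these paths.
The order in which the variables change depends on the two solutions, but the dependence is triangular.
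Thus, the paths can be combined with the triangular maps from Knothe's proof of the Brunn--Minkowski inequality~\cite{K57}.
We use this to carry any set of at most half of the solutions to its complement in $O(\sqrt{n})$ sweeps of the variables.
In a wide system, the set is never compressed by more than a constant factor on the way.
The conductance bound then follows as in the canonical path method~\cite{JS89}.

Random walks on such solution sets have been studied under other assumptions.
Morris and Sinclair~\cite{MS04} proved rapid mixing for a fixed number of knapsack constraints, with no assumption of wideness.
Stanley and Windisch~\cite{SW18} gave conditions under which heat-bath walks on lattice points are expanders in fixed dimension.
Kannan and Vempala~\cite{KV97} sampled the lattice points of a polytope containing a large ball by rounding a continuous sample, rather than by walking on the solution graph.
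For coordinate hit-and-run on a general convex body, polynomial bounds were proved in \cite{LV23,NS22,NRS23}.
These bounds have higher degree in $n$, and they necessarily depend on the roundness of the body and on the start.
For the polytope $0 \le x_1 \le \dots \le x_n \le 1$, Randall and Winkler~\cite{RW05} showed that the mixing time is $\Theta(n^3 \log n)$.

\section{Preliminaries}\label{section:pre}

We write $[n] := \{1,2,\dots,n\}$, and $e_j$ is the $j$th unit vector.
All sets and functions are Borel.
The constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

First, we fix the notation for systems and sign patterns.

\begin{definition}[System and state space]
A system is a triple $(A,b,d)$, where $A = (a_{ij}) \in \mathbb{R}^{m \times n}$, $b \in \mathbb{R}^m$, and $d$ is a positive integer.
Define
\[
K := \{x \in [0,d]^n : Ax \ge b\}, \qquad R := K \cap \mathbb{Z}^n.
\]
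The solution graph has the vertex set $R$, and its edges are the pairs that differ in exactly one coordinate.
A state space $Q$ is either $R$, provided that $R$ has at least two elements (the integer case), or $K$, provided that $K$ has an interior point (the real case).
We use the counting measure on $Q$ in the integer case and the Lebesgue measure in the real case.
The measure of $S \subseteq Q$ is denoted by $|S|$.
\end{definition}

\begin{definition}[Forbidden pattern \cite{SK25}]
Let $i_1,\dots,i_\lambda$ be distinct rows and $j_1,\dots,j_\lambda$ be distinct columns of $A$, where $\lambda \ge 2$ and $i_{\lambda+1} := i_1$.
They form a forbidden pattern if, for each $h \in [\lambda]$, we have $a_{i_h j_h} a_{i_{h+1} j_h} < 0$ and the column $j_h$ is zero in the other $\lambda - 2$ of these rows.
\end{definition}

\begin{example}
The following matrices have no forbidden pattern:
matrices in which no column has both signs, such as those of packing and covering systems;
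the matrix of the inequalities $x_j \le x_k$ given by a partial order;
and, by \cite{SK25}, all matrices with an elimination ordering.
\end{example}

\begin{definition}[Wide system]
For a state space $Q$, the range of the $j$th variable is $w_j := \max_{x \in Q} x_j - \min_{x \in Q} x_j$.
Define
\[
\sigma(Q) := \sum_{j :\, w_j > 0} \frac{1}{w_j}.
\]
A system is wide if $|R| \ge 2$ and $\sigma(R) \le 1/(4n)$.
\end{definition}

Next, we define the walk and the quantities that measure its speed.

\begin{definition}[Heat-bath walk]
The $j$-line through $x \in Q$ consists of the points of $Q$ that agree with $x$ outside the coordinate $j$.
From $x$, the heat-bath walk chooses $j \in [n]$ uniformly, and moves to a uniformly random point of the $j$-line through $x$.
(If this line is a single point, then the walk stays there.)
The lazy walk makes such a step with probability $1/2$, and otherwise does nothing.
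\end{definition}

Let $E_j f(x)$ be the average of a function $f$ over the $j$-line through $x$.
Each $E_j$ is an orthogonal projection of $L^2(Q)$.
Thus, the transition operator $P := \frac{1}{n}\sum_j E_j$ is self-adjoint and positive semidefinite, and the uniform distribution is stationary.

\begin{definition}[Conductance, spectral gap, and mixing time]
For $S \subseteq Q$ with $|S| > 0$, let $\Phi(S)$ be the probability that one step from a uniformly random point of $S$ leaves $S$.
The conductance $\Phi$ is the infimum of $\Phi(S)$ over all $S$ with $0 < |S| \le |Q|/2$.
The spectral gap is $1$ minus the norm of $P$ on the functions with mean zero.
The mixing time is the least $t$ such that, from every starting point, the distribution after $t$ steps is within total variation distance $1/4$ of the uniform distribution.
\end{definition}

We use two known facts on reversible Markov chains, stated here for our walk.

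\begin{lemma}[Cheeger's inequality \cite{JS89,LS88}]\label{lem:cheeger}
The spectral gap is at least $\Phi^2/2$.
\end{lemma}

\begin{lemma}[Morris and Peres {\cite[Theorem 1]{MP05}}]\label{lem:MP}
In the integer case, let $\varphi(s)$ be the minimum of $\Phi(S)$ over all $S$ with $0 < |S|/|R| \le \min\{s,1/2\}$.
If $\Phi > 0$, then the mixing time of the lazy walk is
\[
O\left( \int_{1/|R|}^{16} \frac{ds}{s\,\varphi(s)^2} \right).
\]
\end{lemma}

We can now state our results.

\begin{theorem}\label{theorem:iso}
There is an absolute constant $c > 0$ with the following property.
Let $Q$ be a state space of a system whose matrix has no forbidden pattern.
Define $\varepsilon := 2\sigma(R)$ in the integer case and $\varepsilon := 0$ in the real case, and suppose that $\varepsilon < 1$.
Then every $S \subseteq Q$ with $0 < |S| \le |Q|/2$ satisfies
\[
\Phi(S) \ge \frac{c\,(1-\varepsilon)^n}{n^{3/2}} \sqrt{\min\left\{ n,\ \ln \frac{|Q|}{|S|} \right\}}.
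\]
\end{theorem}

\begin{theorem}\label{theorem:integer}
Let $A$ be a real $m \times n$ matrix.
\begin{enumerate}[{\rm (i)}]
\item
If $A$ has no forbidden pattern, then, for every wide system $(A,b,d)$, the heat-bath walk on $R$ has conductance $\Omega(n^{-3/2})$ and spectral gap $\Omega(n^{-3})$, and the lazy walk has mixing time $O(n^3 \log d)$.
\item
If $A$ has a forbidden pattern, then there is a wide system $(A,b,d)$ whose solution graph is disconnected.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{theorem:real}
Let $A$ be a real $m \times n$ matrix, and let $d$ be a positive integer.
\begin{enumerate}[{\rm (i)}]
\item
If $A$ has no forbidden pattern, then, for every $b$ such that $K$ has an interior point, the heat-bath walk on $K$ has conductance $\Omega(n^{-3/2})$, spectral gap $\Omega(n^{-3})$, and mixing time $O(n^6)$.
\item
If $A$ has a forbidden pattern, then, for every $t$, there is $b$ such that $K$ has an interior point and the mixing time on $K$ exceeds $t$.
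\end{enumerate}
\end{theorem}

The next two examples show that the factors $n^{-3/2}$ and $(1-\varepsilon)^n$ are both needed.
The first one is a standard computation.

\begin{example}\label{example:chain}
Consider $x_1 \le x_2 \le \dots \le x_n$, which is wide for $d \ge 4n^2$.
Put $x_0 := 0$ and $x_{n+1} := d$.
In both the integer and the real case, $E_j x_j = (x_{j-1} + x_{j+1})/2$.
Hence
\[
f(x) := \sum_{j \in [n]} \left( x_j - \frac{dj}{n+1} \right) \sin \frac{\pi j}{n+1}
\qquad \text{satisfies} \qquad
f - Pf = \frac{1}{n} \left( 1 - \cos \frac{\pi}{n+1} \right) f.
\]
So the spectral gap is at most $\pi^2/(2n^3)$, and Lemma~\ref{lem:cheeger} gives $\Phi \le \pi n^{-3/2}$.
\end{example}

\begin{example}\label{example:narrow}
Let $k, M \ge 1$ and $h \ge 0$ be integers, and put $n := 2k+1$, $q := 2h+1$, and $d := Mq$.
Consider the integer solutions $(x,y,z)$ to
\[
x_j \le Mz, \qquad y_j \le M(q-z) \qquad (j \in [k]).
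\]
Only the column of $z$ has both signs, so there is no forbidden pattern.
By symmetry, the set $S$ defined by $z \le h$ contains half of the solutions.
The walk can leave $S$ only from a point with $y_j \le Mh$ for all $j$.
Hence
\[
\Phi \le \left( \frac{Mh+1}{Mh+M+1} \right)^k.
\]
For $h = 0$, this tends to $0$ as $M \to \infty$, already for $n = 3$.
For $h \ge 1$ and $M = 2k$, we have $\sigma(R) = 2/q$ and $\Phi \le e^{-k/q} = e^{-(n-1)\sigma(R)/4}$.
Thus, the condition $\sigma(R) = O((\log n)/n)$, under which Theorem~\ref{theorem:iso} gives a polynomial bound, cannot be replaced by a weaker bound on $\sigma(R)$.
\end{example}

\section{Proof of Theorem~\ref{theorem:iso}}

Throughout this section, $A$ has no forbidden pattern.
The combinatorial part of the proof is the following lemma, which is proved in Section~\ref{subsec:orders}.

\begin{lemma}\label{lem:orders}
After a suitable renumbering of the columns, there are linear orders $\prec_\tau$ on $[n]$, one for each $\tau \in \{1,-1\}^n$, with the following properties.
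\begin{enumerate}[{\rm (O1)}]
\item
If $\tau_j a_{ij} > 0 > \tau_k a_{ik}$ for some row $i$, then $j \prec_\tau k$.
\item
For $j < k$, whether $j \prec_\tau k$ holds depends only on $\tau_1,\dots,\tau_j$.
\end{enumerate}
\end{lemma}

We fix this numbering and these orders.

\begin{definition}[Staircase]
Let $x,y \in \mathbb{R}^n$ and $\tau \in \{1,-1\}^n$ satisfy $\tau_j (y_j - x_j) \ge 0$ for all $j$.
The $\tau$-staircase from $x$ to $y$ is the sequence of $n+1$ points obtained from $x$ by replacing $x_j$ with $y_j$, one coordinate at a time, in the order $\prec_\tau$.
Its $j$-step is the pair of points just before and just after the replacement of $x_j$.
If $\tau$ is not specified, then we take $\tau_j = 1$ exactly when $y_j \ge x_j$.
\end{definition}

\begin{lemma}\label{lem:staircase}
If $x,y \in Q$, then every $\tau$-staircase from $x$ to $y$ lies in $Q$.
\end{lemma}
\begin{proof}
Fix a row $i$.
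The $j$-step changes the left-hand side of this row by $a_{ij}(y_j - x_j)$.
If this number is not zero, then it has the sign of $\tau_j a_{ij}$.
By (O1), all increases come before all decreases.
Hence the left-hand side never falls below $\min\{(Ax)_i, (Ay)_i\} \ge b_i$.
The bounds on the variables and integrality are clearly preserved.
\end{proof}

\begin{lemma}\label{lem:cube}
There is a point $o$ such that $o + v \in \conv Q$ whenever $|v_j| \le 1/(2\sigma(Q))$ for all $j$ and $v_j = 0$ for all $j$ with $w_j = 0$.
\end{lemma}
\begin{proof}
Write $\sigma := \sigma(Q)$.
For each $j$ with $w_j > 0$, take the staircase from a minimizer to a maximizer of $x_j$ over $Q$.
By Lemma~\ref{lem:staircase}, its $j$-step spans a segment in $\conv Q$ with direction $e_j$ and length $w_j$.
Let $o^j$ be the midpoint of this segment, and put $o := \sum_{j :\, w_j > 0} o^j/(\sigma w_j)$.
Then
\[
o + v = \sum_{j :\, w_j > 0} \frac{1}{\sigma w_j} \left( o^j + \sigma w_j v_j e_j \right)
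\]
is a convex combination of points of these segments, because $|\sigma w_j v_j| \le w_j/2$.
\end{proof}

Next, we introduce the maps that carry $S$ to its complement.
Below, $u$ is a uniformly random point of $(0,1)^n$, and $\mathbb{E}$ is the expectation over $u$.

\begin{definition}[Triangular map]
A map $X \colon (0,1)^n \to \mathbb{R}^n$ is triangular if each $X_k(u)$ depends only on $u_1,\dots,u_k$ and is non-decreasing in $u_k$.
We write $X_k'$ for the derivative of $X_k$ with respect to $u_k$, which exists almost everywhere.
\end{definition}

\begin{lemma}[Rosenblatt \cite{R52}, Knothe \cite{K57}]\label{lem:knothe}
For every bounded set $B \subseteq \mathbb{R}^n$ of positive volume, there is a triangular map $X$ such that $X(u)$ is uniformly distributed on $B$ and $\prod_k X_k' = \vol(B)$ almost everywhere.
\end{lemma}
\begin{proof}
We recall the construction.
Let $v_k(x_1,\dots,x_k)$ be the $(n-k)$-dimensional volume of the section of $B$ with the given first $k$ coordinates.
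Thus, $v_0 = \vol(B)$ and $v_n$ is the indicator function of $B$.
Let $X_k$ be the $u_k$-quantile of the density $v_k(X_1,\dots,X_{k-1},\cdot)/v_{k-1}(X_1,\dots,X_{k-1})$.
On the null set where the denominator vanishes, let $X_k := 0$.
Then $X(u)$ is uniform on $B$.
The distribution function of this density takes the value $u_k$ at $X_k$.
Differentiating this identity gives $X_k' = v_{k-1}(X_1,\dots,X_{k-1})/v_k(X_1,\dots,X_k)$ almost everywhere, and the product telescopes.
\end{proof}

The following lemma is the place where (O2) is used.

\begin{lemma}\label{lem:density}
Let $X$ and $Y$ be triangular maps such that $\prod_k \min\{X_k', Y_k'\} \ge V > 0$ almost everywhere.
Fix $j \in [n]$, and let $(W^0(u), W^1(u))$ be the $j$-step of the staircase from $X(u)$ to $Y(u)$.
Then, for each $W \in \{W^0, W^1\}$ and each function $g \colon \mathbb{R}^n \to [0,\infty)$,
\[
\mathbb{E}\, g(W(u)) \le \frac{1}{V} \int_{\mathbb{R}^n} g.
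\]
\end{lemma}
\begin{proof}
Fix $k$.
The coordinate $W_k$ equals $X_k$ or $Y_k$.
By (O2), the choice between them depends only on $\tau_1,\dots,\tau_k$.
Since $X$ and $Y$ are triangular, $\tau_h$ depends only on $u_1,\dots,u_h$.
So $W_k$ depends only on $u_1,\dots,u_k$.

Now fix $u_1,\dots,u_{k-1}$.
Then the choice depends only on whether $Y_k \ge X_k$.
Hence, as a function of $u_k$, the coordinate $W_k$ is one of the four functions
\[
X_k, \qquad Y_k, \qquad \max\{X_k,Y_k\}, \qquad \min\{X_k,Y_k\}.
\]
Over any interval, each of them increases by at least the smaller of the increments of $X_k$ and $Y_k$.
Thus, $W$ is triangular, and $W_k' \ge \min\{X_k', Y_k'\}$ almost everywhere.

For a non-decreasing function $\zeta$ on $(0,1)$ and a function $\psi \ge 0$, we have $\int_0^1 \psi(\zeta)\zeta' \le \int_{\mathbb{R}} \psi$.
We apply this inequality to the variables $u_n, u_{n-1}, \dots, u_1$ in turn, and obtain
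\[
V\, \mathbb{E}\, g(W(u)) \le \int_{(0,1)^n} g(W(u)) \prod_{k \in [n]} W_k'(u) \, du \le \int_{\mathbb{R}^n} g. \qedhere
\]
\end{proof}

We will interpolate linearly between two triangular maps at the following times.
Put $N := \lceil \sqrt{n} \rceil$, and define
\[
p_i := \frac{i^2}{2N^2}, \qquad p_{2N-i} := 1 - p_i \qquad (0 \le i \le N).
\]
Let $\theta_i := p_{i-1}$ for $1 \le i \le N$, and $\theta_i := p_i$ for $N < i \le 2N$.

\begin{lemma}\label{lem:amgm}
For all $i \in [2N]$, $p \in \{p_{i-1},p_i\}$, and $\alpha,\beta > 0$, we have
\[
(1-p)\alpha + p\beta \ge e^{-4/n} \alpha^{1-\theta_i} \beta^{\theta_i}.
\]
\end{lemma}
\begin{proof}
By symmetry, we may assume that $i \le N$.
Write $\theta := \theta_i$.
For $p = \theta$, the claim follows from the weighted AM--GM inequality.
For $p = p_i$, the same inequality gives $(1-p)\alpha + p\beta \ge e^{-\kappa} \alpha^{1-\theta}\beta^\theta$, where
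\[
\kappa := \theta \ln \frac{\theta}{p} + (1-\theta) \ln \frac{1-\theta}{1-p} \le \frac{(p-\theta)^2}{p(1-p)}.
\]
Here $0 \ln 0 := 0$, and we used $\ln s \le s - 1$.
Since $0 < p - \theta \le i/N^2$ and $p(1-p) \ge i^2/(4N^2)$, we have $\kappa \le 4/N^2 \le 4/n$.
\end{proof}

We now prove Theorem~\ref{theorem:iso}, treating the two cases together.
In the integer case, let $\rho \colon \mathbb{R}^n \to \mathbb{Z}^n$ be the rounding map $\rho(x)_j := \lfloor x_j + 1/2 \rfloor$.
In the real case, let $\rho$ be the identity.
Put $\bar{S} := Q \setminus S$.
The sets $\rho^{-1}(S)$ and $\rho^{-1}(\bar{S})$ have the volumes $|S|$ and $|\bar{S}|$.
Let $X$ and $Y$ be the maps given by Lemma~\ref{lem:knothe} for these two sets.
With the point $o$ of Lemma~\ref{lem:cube}, we define triangular maps
\[
Z^{-1} := X, \qquad
Z^i := (1-\varepsilon)\bigl( (1-p_i)X + p_i Y \bigr) + \varepsilon o \quad (0 \le i \le 2N), \qquad
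Z^{2N+1} := Y.
\]

First, we show that $\rho(Z^i) \in Q$ almost surely for all $i$.
This is clear for $i \in \{-1, 2N+1\}$, and in the real case it follows from convexity.
In the remaining case, put
\[
y := (1-p_i)\rho(X) + p_i \rho(Y) \in \conv R.
\]
Each coordinate of $\rho(Z^i) - (1-\varepsilon)y - \varepsilon o$ has absolute value at most $1/2 + (1-\varepsilon)/2 \le 1$.
If $w_j = 0$, then $o_j = y_j$ is an integer, and $X_j$, $Y_j$, and $Z^i_j$ all lie in $[o_j - 1/2, o_j + 1/2)$.
So the $j$th coordinate of this difference is zero.
Therefore, $\rho(Z^i) = (1-\varepsilon)y + \varepsilon(o + v)$ for a vector $v$ as in Lemma~\ref{lem:cube}.
Hence $\rho(Z^i)$ is an integer point of $\conv R \subseteq K$, that is, a point of $R$.

Next, we build a random path from $S$ to $\bar{S}$.
For $i = 0,1,\dots,2N+1$, take the staircase from $Z^{i-1}(u)$ to $Z^i(u)$, and apply $\rho$ to its points.
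The map $\rho$ acts on each coordinate separately and is non-decreasing.
So the result is a $\tau$-staircase from $\rho(Z^{i-1})$ to $\rho(Z^i)$ with the same $\tau$.
It lies in $Q$ by Lemma~\ref{lem:staircase}.
Together, these staircases lead from $\rho(X) \in S$ to $\rho(Y) \in \bar{S}$.

By Lemmas~\ref{lem:knothe} and~\ref{lem:amgm} and the inequality $|\bar{S}| \ge |S|$, the maps $Z^{i-1}$ and $Z^i$ satisfy the assumption of Lemma~\ref{lem:density} with $V = V_i$, where
\[
V_0 := V_{2N+1} := (1-\varepsilon)^n |S|, \qquad
V_i := e^{-4} (1-\varepsilon)^n |S|^{1-\theta_i} |\bar{S}|^{\theta_i} \quad (i \in [2N]).
\]

Let $f$ be the indicator function of $S$.
Define $g_j := |f - E_j f|$ on $Q$, and $g_j := 0$ outside $Q$.
The function $f - E_j f$ has integral zero, is non-negative on $S$, and is non-positive on $\bar{S}$.
Hence
\[
\sum_{j \in [n]} \int_{\mathbb{R}^n} g_j \circ \rho
= \sum_{j \in [n]} \int_Q g_j
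= 2 \sum_{j \in [n]} \int_S (1 - E_j f)
= 2n\,|S|\,\Phi(S).
\]
If $x$ and $x'$ lie on the same $j$-line, then $|f(x) - f(x')| \le g_j(x) + g_j(x')$.
Along the random path, $f$ changes from $1$ to $0$.
We sum over all steps of the path, take expectations, and apply Lemma~\ref{lem:density} with $g = g_j \circ \rho$ to both points of every $j$-step.
This yields
\begin{equation}\label{eq:flow}
1 \le \sum_{i=0}^{2N+1} \sum_{j \in [n]} \frac{2}{V_i} \int_{\mathbb{R}^n} g_j \circ \rho
= 4n\,\Phi(S) \sum_{i=0}^{2N+1} \frac{|S|}{V_i}.
\end{equation}

It remains to estimate the last sum.
Put $L := \ln(|Q|/|S|)$, so that $|S|/|\bar{S}| \le \min\{1, 2e^{-L}\}$.
Since $\theta_i$ increases with $i$,
\[
\sum_{i=1}^{2N} \left( \frac{|S|}{|\bar{S}|} \right)^{\theta_i}
\le 2 \sum_{i=1}^{N} \left( \frac{|S|}{|\bar{S}|} \right)^{\theta_i}
\le 4 \sum_{i=0}^{N-1} e^{-L i^2/(2N^2)}
\le 4 + 4N \sqrt{\frac{\pi}{2L}}.
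\]
Thus, the last sum in \eqref{eq:flow} is $(1-\varepsilon)^{-n} \cdot O\bigl( \sqrt{n/\min\{n,L\}} \bigr)$, and Theorem~\ref{theorem:iso} follows.

\subsection{Proof of Lemma~\ref{lem:orders}}\label{subsec:orders}

We use the following classical theorem.

\begin{lemma}[Kotzig \cite{K59}]\label{lem:kotzig}
If a non-empty finite graph has exactly one perfect matching, then some edge of this matching is a bridge.
\end{lemma}

Call a cyclic sequence $i_1,j_1,\dots,i_\lambda,j_\lambda$ of rows and columns alternating if its columns are distinct and $a_{i_h j_h} a_{i_{h+1} j_h} < 0$ for all $h$, with indices modulo $\lambda$.
We claim that $A$ has no alternating sequence.
Otherwise, take a shortest one.
Its rows are distinct, since we could cut the sequence at a repeated row.
Suppose that $a_{i_g j_h} \neq 0$ for some $g \notin \{h,h+1\}$.
Then this entry has the sign opposite to that of $a_{i_h j_h}$ or to that of $a_{i_{h+1} j_h}$.
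Accordingly,
\[
i_g, j_g, \dots, i_h, j_h \qquad \text{or} \qquad i_g, j_h, i_{h+1}, j_{h+1}, \dots, i_{g-1}, j_{g-1}
\]
is a shorter alternating sequence.
So all such entries vanish, and the shortest sequence is a forbidden pattern.
This contradiction proves the claim.

Define a graph $H$ on $[n] \times \{1,-1\}$ as follows.
It contains the perfect matching $\mathcal{M}$ that joins $(j,1)$ and $(j,-1)$ for each $j$.
In addition, for each row $i$, the vertices $(j, \sgn a_{ij})$ with $a_{ij} \neq 0$ form a clique.
No such clique contains an edge of $\mathcal{M}$.
A second perfect matching of $H$ would give a cycle whose edges lie alternately in and outside $\mathcal{M}$.
Reading off a column for each edge in $\mathcal{M}$ and a row for each other edge, we would get an alternating sequence.
Hence $\mathcal{M}$ is the only perfect matching.
By Lemma~\ref{lem:kotzig}, it contains a bridge.
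We give the number $1$ to the column of this bridge.

Delete the bridge.
Let $J^+$ be the set of columns $j \neq 1$ whose two vertices lie in the component of $(1,1)$, and let $J^-$ be the set of the remaining columns $j \neq 1$.
The clique of a row lies inside this component or is disjoint from it.
So each row $i$ is of one of the following types.
\begin{itemize}
\item[$(+)$] $a_{i1} \ge 0$, and $a_{ij} = 0$ for all $j \in J^-$.
\item[$(-)$] $a_{i1} \le 0$, and $a_{ij} = 0$ for all $j \in J^+$.
\end{itemize}

We argue by induction on $n$, the case $n = 0$ being trivial.
Apply the induction hypothesis to the submatrices with the column sets $J^+$ and $J^-$.
After the column $1$, we number first the columns of $J^+$ and then those of $J^-$, keeping the numbering within each set.
Within each set, $\prec_\tau$ is the order given by the induction hypothesis for the restriction of $\tau$.
We combine these orders by
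\[
J^- \prec_\tau 1 \prec_\tau J^+ \quad \text{if } \tau_1 = 1, \qquad\qquad
J^+ \prec_\tau 1 \prec_\tau J^- \quad \text{if } \tau_1 = -1.
\]
For two columns in the same set, (O1) and (O2) hold by induction.
Every other comparison depends only on $\tau_1$, which proves (O2).
To finish (O1), let $\tau_j a_{ij} > 0 > \tau_k a_{ik}$ for a row $i$ of type $(+)$, so that $j,k \in J^+ \cup \{1\}$.
If $j = 1$, then $\tau_1 = 1$, and so $j \prec_\tau k$.
If $k = 1$, then $\tau_1 = -1$, and again $j \prec_\tau k$.
Rows of type $(-)$ are symmetric.
This proves Lemma~\ref{lem:orders}.

\section{Proof of Theorem~\ref{theorem:integer}}\label{section:integer}

First, we prove (i).
For a wide system, $(1-\varepsilon)^n \ge 1 - n\varepsilon \ge 1/2$.
Theorem~\ref{theorem:iso} gives $\Phi = \Omega(n^{-3/2})$, and Lemma~\ref{lem:cheeger} gives the spectral gap.
We substitute $L = \ln(1/s)$ in Lemma~\ref{lem:MP}.
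By Theorem~\ref{theorem:iso}, the mixing time of the lazy walk is at most
\[
O(n^3) \left( 1 + \int_{\ln 2}^{\ln |R|} \frac{dL}{\min\{n,L\}} \right)
= O(n^3) \left( 1 + \ln n + \frac{\ln |R|}{n} \right).
\]
We have $|R| \le (d+1)^n$, and wideness implies $d \ge 4n$.
So this is $O(n^3 \log d)$.

Next, we prove (ii).
Let $I$ and $J_0$ be the sets of rows and columns of a forbidden pattern.
Let $J \supseteq J_0$ be the set of all columns that have both signs in the rows $I$.
By substituting $d - x_j$ for $x_j$ where necessary, we may assume that $a_{ij} \le 0$ for all $i \in I$ and $j \notin J$.
Define $z_j := d/2$ for $j \in J$, and $z_j := 0$ for $j \notin J$.
For a parameter $\eta > 0$, put $b_i := (Az)_i - \eta$ for $i \in I$.
For $i \notin I$, take $b_i$ so small that the row holds on all of $[0,d]^n$.
Then $K = (z + C_\eta) \cap [0,d]^n$, where
\[
C_\eta := \{ v \in \mathbb{R}^n : (Av)_i \ge -\eta \text{ for all } i \in I, \text{ and } v_j \ge 0 \text{ for all } j \notin J \}.
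\]
In particular, every $x \in K$ satisfies
\begin{equation}\label{eq:rows}
\sum_{j \in J} a_{ij} (x_j - z_j) \ge -\eta \qquad (i \in I).
\end{equation}

The cone $C_0$ contains a non-zero vector $v^*$ supported on $J_0$.
Indeed, the submatrix on $I \times J_0$ is square, so it either has a non-zero kernel vector or maps some vector to the all-one vector.
By the Minkowski--Weyl theorem, $C_1 = B + C_0$ for a polytope $B$, and hence $C_\eta = \eta C_1 = \eta B + C_0$.
Fix $\eta > 0$ such that $\eta B \subseteq (-1,1)^n$ and $\eta < |a_{ij}|$ for every non-zero entry $a_{ij}$.
We let $d$ tend to infinity through the even integers.
Notice that $z \in R$.

Consider a column $j$.
If $v_j = 0$ for all $v \in C_0$, then $|x_j - z_j| < 1$ on $K$, and so $x_j$ is constant on $R$.
Otherwise, take $v \in C_0$ with $v_j \neq 0$.
By Dirichlet's theorem on simultaneous approximation, there are arbitrarily large integers $q$ for which $qv$ is as close as we wish to an integer vector $y$.
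If it is close enough, then $y \in C_\eta$, and $z + y \in R$ for all large $d$.
Thus, the range of $x_j$ on $R$ tends to infinity.

Because of $v^*$, the second case occurs for some $j \in J$.
Hence, for large $d$, the system is wide, and some solution differs from $z$ on $J$.
On the other hand, no solution differs from $z$ in exactly one coordinate $j$ of $J$.
For such a solution, some row $i \in I$ would have $a_{ij}(x_j - z_j) \le -|a_{ij}| < -\eta$, contrary to \eqref{eq:rows}.
So no edge leaves the set of solutions that agree with $z$ on $J$, and the solution graph is disconnected.

\section{Proof of Theorem~\ref{theorem:real}}

First, we prove (i).
The bounds on the conductance and the spectral gap follow from Theorem~\ref{theorem:iso} and Lemma~\ref{lem:cheeger}.
For the mixing time, we need the following lemma, which is proved in Section~\ref{subsec:warm}.
Let $x^0, x^1, \dots$ be the walk.

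\begin{lemma}\label{lem:warm}
Suppose that $A$ has no forbidden pattern and $K$ has an interior point, and put $T := 24n^2$.
For every $x^0 \in K$, there is an event $\mathcal{E}$ of probability at least $7/8$, determined by the first $2T$ steps, such that the distribution of $x^{2T}$ conditioned on $\mathcal{E}$ has density at most $e^{O(n^3)}$ with respect to the uniform distribution on $K$.
\end{lemma}

Each further step multiplies the $L^2$ distance between this density and the constant $1$ by at most $1 - \Omega(n^{-3})$.
So, after $O(n^6)$ steps, the conditional distribution is within total variation distance $1/8$ of the uniform distribution.
The complement of $\mathcal{E}$ adds at most $1/8$, which proves (i).

Next, we prove (ii).
We use the system constructed in Section~\ref{section:integer}, but now we fix $d$ and let $\eta$ tend to $0$.
The polytope $K$ contains a neighborhood of $z$ in $[0,d]^n$, so it has an interior point.
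Define
\[
\Delta(x) := \max\Bigl\{ \eta,\ \max_{j \in J} |x_j - z_j| \Bigr\}.
\]
Suppose that a step from $x$ to $x'$ updates a coordinate $j \in J$.
By \eqref{eq:rows}, we have $a_{ij}(x'_j - z_j) \ge -(1 + \sum_k |a_{ik}|)\Delta(x)$ for all $i \in I$.
The column $j$ has both signs in the rows $I$.
So $\Delta(x') \le \Gamma \Delta(x)$ for a constant $\Gamma \ge 1$ that depends only on $A$.
The other steps do not change $\Delta$.
Thus, the walk started at $z$ satisfies $\Delta(x^t) \le \Gamma^t \eta$.

Take $j \in J$ with $v^*_j \neq 0$.
Since $K$ contains $z$ and $z + \gamma v^*$ for some $\gamma > 0$ independent of $\eta$, the range $w_j$ on $K$ is bounded away from zero.
Each section of $K$ orthogonal to $e_j$ has $(n-1)$-dimensional volume at most $n|K|/w_j$, because $K$ contains two pyramids over it whose heights add up to $w_j$.
Hence the slab $|x_j - z_j| \le \Gamma^t \eta$, which contains $x^t$, has uniform probability at most $2n\Gamma^t \eta/w_j$.
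For small $\eta$, this is less than $1/2$, and so the mixing time exceeds $t$.

\subsection{Proof of Lemma~\ref{lem:warm}}\label{subsec:warm}

Scaling the coordinates affects neither the walk nor the staircases, so we measure $x_j$ in units of $w_j$.
Then all ranges are $1$ and $|K| \le 1$.
The proof of Lemma~\ref{lem:cube} shows that $K$ contains an axis-parallel cube of side $1/n$.
Let $\ell_j(x)$ be the length of the $j$-line through $x$, and let $r_j(x)$ be the distance from $x$ to the nearer end of this line.
Both functions are non-negative and concave on $K$.

\begin{lemma}\label{lem:progress}
Let $x \in K$, $F \subsetneq [n]$, and $0 < \delta \le 1$.
If $r_j(x) \ge \delta$ for all $j \in F$, then $\ell_k(x) \ge \delta/(4n^2)$ for some $k \notin F$.
\end{lemma}
\begin{proof}
Some vertex $y$ of the cube satisfies $|y_j - x_j| \ge 1/(2n)$ for all $j$.
In the staircase from $x$ to $y$, let $k$ be the first coordinate outside $F$ to be replaced, and let $x'$ be the point just before this replacement.
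By Lemma~\ref{lem:staircase}, $\ell_k(x') \ge 1/(2n)$.
The vector $x' - x$ is supported on $F$ and has $\ell_1$ norm at most $n$.
Since $x \pm \delta e_j \in K$ for all $j \in F$, the point $x'' := x - (\delta/n)(x' - x)$ lies in $K$.
Now $x$ is a convex combination of $x'$ and $x''$ in which $x'$ has the weight $\delta/(n+\delta) \ge \delta/(2n)$.
The claim follows from the concavity of $\ell_k$.
\end{proof}

Suppose that step $t$ updates the coordinate $j$.
Let $y$ be the end of the $j$-line through $x^{t-1}$ toward which the walk moves.
Then
\[
x^t = U_t x^{t-1} + (1 - U_t) y, \qquad r_j(x^t) = \tfrac{1}{2} U_t' \, \ell_j(x^{t-1}),
\]
where each of $U_t$ and $U_t'$ is uniform on $(0,1)$ given the past.
If the line is a single point, then we put $U_t := U_t' := 1$.
Define $\Xi_t := \prod_{s \le t} U_s U_s'$, so that the expectation of $\ln(1/\Xi_t)$ is at most $2t$.
The two identities have the following consequences.
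\begin{enumerate}[{\rm (a)}]
\item
For every non-negative concave function $\psi$ on $K$, the ratio $\psi(x^t)/\Xi_t$ is non-decreasing in $t$.
\item
If step $t$ updates $j$, then $r_j(x^t)/\Xi_t \ge \ell_j(x^{t-1})/(2\Xi_{t-1})$.
\end{enumerate}

We divide the beginning of the walk into $n$ phases.
We maintain a set $F$, initially empty, such that
\begin{equation}\label{eq:invariant}
r_j(x^t) \ge \Xi_t\,(8n^2)^{-|F|} \qquad (j \in F).
\end{equation}
At the start of a phase, Lemma~\ref{lem:progress} gives a smallest $k \notin F$ with $\ell_k(x^t) \ge 2\Xi_t (8n^2)^{-|F|-1}$.
The phase ends when $k$ is next updated, and then we add $k$ to $F$.
By (a) and (b), \eqref{eq:invariant} holds at all times, also after the last phase.
Each phase has expected length $n$.

By Markov's inequality, each of the following events fails with probability at most $1/24$:
all phases end by time $T$;
every coordinate is updated during the steps $T+1,\dots,2T$;
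and $\Xi_{2T} \ge e^{-96T}$.
Put $\delta_0 := e^{-96T}(8n^2)^{-n} = e^{-O(n^2)}$.
Let $\mathcal{E}$ be the event that, during the steps $T+1,\dots,2T$, every coordinate is updated and every line that is used has length at least $\delta_0$.
By \eqref{eq:invariant}, the three events above imply $\mathcal{E}$.
Hence $\mathcal{E}$ has probability at least $7/8$.

Finally, condition on $x^T$ and on the sequence of coordinates chosen in the steps $T+1,\dots,2T$.
Discard the walk as soon as it uses a line shorter than $\delta_0$.
Suppose that $h$ distinct coordinates have been updated since time $T$.
Then the remaining mass lies on the $h$-dimensional section of $K$ through $x^T$ in these coordinates, and it has Lebesgue density at most $\delta_0^{-h}$ there.
Indeed, updating a new coordinate spreads the mass over lines of length at least $\delta_0$.
Updating an old coordinate averages the density along lines, which does not increase its supremum.
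It follows that the distribution of $x^{2T}$ conditioned on $\mathcal{E}$ has Lebesgue density at most $(8/7)\delta_0^{-n} = e^{O(n^3)}$.
Since $|K| \le 1$, this proves Lemma~\ref{lem:warm}.

\section{Conclusion}

For wide integer systems and for full-dimensional polytopes, forbidden patterns are the only obstacle to rapid mixing of the heat-bath walk.
In their absence, the worst conductance is of order $n^{-3/2}$, and the worst spectral gap is of order $n^{-3}$.
We leave two questions open.
First, we do not know whether the bound $O(n^6)$ in Theorem~\ref{theorem:real} can be lowered to $O(n^3 \log n)$.
Second, the ranges in Example~\ref{example:narrow} are unequal.
If all ranges are equal, then a range much smaller than $n^2$ may suffice.

\end{document}
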